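# Intrinsic Auditability of Bagging against Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging is certifiably robust against data poisoning for every base learning algorithm. However, with $n$ clean training examples and subsamples of size $k$, the certificate stops at about $(n/k)\ln 2$ insertions. We ask what a defender gains by *auditing* a few training examples, i.e., by having someone check whether they are genuine. We show that $O((e^{kr/n}-1)/\Delta^2)$ well-chosen audits recover a clean prediction of margin $\Delta$ after $r$ arbitrary insertions. For a fixed ratio $kr/n$, this number does not grow with the dataset, the subsample, or the number of poisoned examples. The same audits serve arbitrarily many testing examples on average, and they can be chosen in polynomial time with black-box access to the base learning algorithm. We also prove a matching lower bound. For margins bounded away from one and budgets $q\le n/(100r)$, the number of insertions that can be tolerated with $q$ audits is $\frac nk\ln(1+\Theta(\Delta+q\Delta^2))$.

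## 1 Introduction

An attacker who can insert, modify, or delete training examples can steer the predictions of the learnt model. *Certified defenses* prove that a prediction survives every attack up to a given size. Jia et al. (2021) showed that bagging (Breiman, 1996) is such a defense for any base learning algorithm. Suppose the base classifiers are trained on $k$ examples drawn from $n$ clean ones, and the winning label leads by a fraction $\Delta$ of the votes. Up to rounding terms, their certificate covers $r$ insertions when $(1+r/n)^k-1<\Delta$, and $r$ deletions when $1-(1-r/n)^k<\Delta$. They also proved that it is tight.

A defender who fears a larger attack can check some training examples by hand. The known general methods make this expensive. Verifying a single subsample takes $k$ audits. The general certification theorem of Gouleakis et al. (2018), whose verification model we adopt, also needs order $k$ audits when applied to bagging. Finding all the poisoned examples takes at least $r$ audits.

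We show that neither cost is necessary. The number of audits is governed by $t=kr/n$, which is roughly the expected number of poisoned examples in one subsample.

Our first result is that effective poison cannot hide from bagging. The observed data determine one distribution over the training examples that gives substantial mass to every small set whose removal changes the vote.

Our second and main result is that $O((e^t-1)/\Delta^2)$ audits recover the clean prediction. For instance, an attack ten times larger than the certificate of Jia et al. is undone with a number of audits that depends only on $\Delta$. Most of the poison may never be found.

Our third result is that this bound is tight.

The audits are drawn from the Fourier spectrum of the base learning algorithm, viewed as a function of which examples it receives. The spectrum has exponentially many terms, so we also design an efficient sampler.

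Our contributions are as follows:

- We prove that bagging with any base learning algorithm can be traced and corrected with a number of audits that depends only on $t$ and the margin.
- We prove a lower bound that matches up to a constant factor.
- We give a polynomial-time algorithm for choosing the audits.

The proofs are in the appendices.

## 2 Auditability of Bagging

Let $\mathcal A$ be a deterministic or randomized base learning algorithm with $c$ labels. A *subsample* of a dataset $\mathcal S$ is a list of $k$ independent uniform draws from it. The *label probability* $p_j(\mathcal S,\mathbf x)$ is the probability that $\mathcal A$, trained on a subsample, predicts $j$ at $\mathbf x$. Bagging predicts $h(\mathcal S,\mathbf x)=\arg\max_j p_j(\mathcal S,\mathbf x)$. The *margin* $\Delta(\mathcal S,\mathbf x)$ is the gap between the two largest label probabilities.

Fix any finite set $\mathcal D_e$ of unlabeled testing examples. We collect the label probabilities in a vector $P(\mathcal S)$ indexed by pairs $(\mathbf x,j)$, and we use the Euclidean norm
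$$\|v\|^2=\frac1{|\mathcal D_e|}\sum_{\mathbf x\in\mathcal D_e}\sum_{j=1}^c v(\mathbf x,j)^2 .$$
The one-hot *vote vector* of a base classifier has norm 1, and its expectation is $P(\mathcal S)$.

**Poisoning and audits:** An attacker turns a clean dataset $\mathcal D$ into a dataset $\mathcal D'$, whose examples we identify with $[m]=\{1,\dots,m\}$. Let $R\subseteq[m]$ be the inserted or modified examples and $\mathcal I=\mathcal D'\setminus R$ the remaining clean ones. If the attacker only inserts, then $\mathcal I=\mathcal D$. The attacker may know everything except the defender's random bits.

The defender sees $\mathcal D'$ and knows an integer $1\le r<m$ with $|R|\le r$. An *audit* of example $i$ reveals whether $i\in R$. Audits may be adaptive, and we charge for all of them. Throughout,
$$t=\frac{kr}{m-r},\qquad \chi=e^t-1 .$$

**Tracing the poison:** The vote of a base classifier has bounded variance. We divide this variance among the training examples and show that a set can move the vote only if its share is large.

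**Theorem 1 (Tracing).** *Let $G=1-\|P(\mathcal D')\|^2$. There is a distribution $\pi$ on $[m]$, depending only on $\mathcal A,k,\mathcal D'$ and $\mathcal D_e$, such that every $R\subsetneq[m]$ satisfies*
$$\|P(\mathcal D'\setminus R)-P(\mathcal D')\|^2\le G\cdot\frac{(1-\rho)^{-k}-1}{1-\rho}\cdot\pi(R),\qquad \rho=\frac{|R|}m .$$

Thus a few audits drawn from $\pi$ expose any poison that has appreciably moved the vote. They do not tell us the clean prediction, since removing one of thousands of poisoned examples changes little.

**Recovering the clean predictions:** Our approach is to write the clean vote as a sum over subsets of $R$ and to estimate the sum by importance sampling.

We first make the examples independent. Take a Poisson number of copies of each example of $\mathcal D'$, independently and with mean $\tau=k/(m-r)$. If there are at least $k$ copies in total, shuffle them, train on the first $k$, and output the vote vector. Otherwise output 0. Let $z_i\in\{0,1\}$ indicate that example $i$ received a copy, and let $f(z)$ be the expected output given $z$. The $z_i$ are independent Bernoulli variables with mean $\beta$, where
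$$\beta=1-e^{-\tau},\qquad \sigma=\sqrt{\beta(1-\beta)},\qquad a=\beta/\sigma .$$

Expand $f=\sum_{T\subseteq[m]}\hat f(T)\phi_T$ in the orthonormal basis $\phi_T(z)=\prod_{i\in T}(z_i-\beta)/\sigma$. We show in Appendix B that, for some $\kappa\in[\frac12,1]$,
$$\kappa\,P(\mathcal I)=\sum_{T\subseteq R}(-a)^{|T|}\hat f(T). \tag{1}$$

Now draw a nonempty $T$ with probability $\|\hat f(T)\|^2$, and audit its members until one is clean. If none is clean, report the term of (1) for $T$ divided by its probability. In all other cases report 0. The Fourier weights cancel in the second moment of this report, which is at most $\sum_{\emptyset\ne T\subseteq R}a^{2|T|}\le\chi$ whatever $\mathcal A$ is.

This simple estimator may spend a factor $1+2t$ on repeatedly meeting poisoned examples. We remove that factor by first fixing the most influential coordinates of $z$, as described in Section 3.

**Theorem 2 (Recovery).** *For every $\mathcal A,k,r,\mathcal D',\mathcal D_e$ and every real $q>0$, there is a randomized defense with the following property. For every $R$ with $|R|\le r$, it makes at most $q$ audits in expectation, and its predictions $\hat h$ satisfy*
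$$\frac1{|\mathcal D_e|}\sum_{\mathbf x\in\mathcal D_e}\Delta(\mathcal I,\mathbf x)^2\,\Pr\big(\hat h(\mathbf x)\ne h(\mathcal I,\mathbf x)\big)\le C\,\frac{e^t-1}{q}, \tag{2}$$
*where $C=1344$.*

For a single testing example $\mathbf x$ with clean margin $\Delta=\Delta(\mathcal D,\mathbf x)$, we obtain two corollaries.

**Corollary 1.** *Suppose the attacker only inserts examples, and let $0<\alpha\le\frac12$. There is a defense that never makes more than $q$ audits and outputs $h(\mathcal D,\mathbf x)$ with probability at least $1-\alpha$ whenever*
$$\frac r{m-r}\le\frac1k\ln\Big(1+\frac{q\Delta^2}{C_1\ln(1/\alpha)}\Big),$$
*where $C_1$ is an absolute constant.*

**Corollary 2.** *Suppose the attacker also deletes or overwrites $r_0$ of the $n$ clean examples, where $1-(1-r_0/n)^k<\Delta$. Then Corollary 1 holds with $\Delta$ replaced by $1-(1-\Delta)(1-r_0/n)^{-k}>0$.*

The condition in Corollary 2 is the deletion certificate of Jia et al. With audits, modifications can therefore be tolerated up to the size previously certified only for deletions.

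Our next theorem shows that no defense can use its audits substantially better.

**Theorem 3 (Tightness).** *Let $q\ge1$ be an integer and $0<\Delta<1$. Assume*
$$100qr\le m\qquad\text{and}\qquad e^t-1\ge10^6\,\frac{\Delta+q\Delta^2}{1-\Delta}.$$
*Then there are a base learning algorithm with two labels, a dataset $\mathcal D'$ of size $m$, and a testing example $\mathbf x$ with the following property. For every defense that makes at most $q$ audits in expectation under each attack, there is a clean dataset $\mathcal D$ such that $\mathcal D'$ arises from it by $r$ insertions, $\Delta(\mathcal D,\mathbf x)\ge\Delta$, and the defense fails to output $h(\mathcal D,\mathbf x)$ with probability at least $0.3$.*

**Remark 1:** Plain bagging succeeds when $e^t-1<\Delta$. Combining this with Corollary 1 and Theorem 3, for $\Delta\le0.99$, $100qr\le m$ and error probability $1/4$, the threshold for recovery is
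$$e^t-1=\Theta(\Delta+q\Delta^2).$$

**Remark 2:** For fixed $\Delta$ and $k\le m$, the condition $100qr\le m$ holds at the threshold for budgets up to order $k/\ln k$. With $O(k)$ audits one can train on fully verified subsamples and tolerate any $r\le m/2$. We do not determine the optimum between these two budgets, or its dependence on $1-\Delta$ as $\Delta\to1$.

**Remark 3:** Bagging is essential. If an unbagged learner trained on $\mathcal D'\setminus\{i\}$ predicts the parity of $i$, then one insertion forces $\Omega(m)$ audits. By contrast, consider the classical bootstrap with $k=|\mathcal D|=m-r$. Its certified number of insertions is zero, but $t=r$. Hence $O(e^r/\Delta^2)$ audits undo $r$ insertions, however large the dataset is.

**Remark 4:** Choosing the audits is also essential, since uniformly random audits are unlikely to meet any poison until there are order $m/r\ge k/t$ of them. Audits give no information against an attacker who only deletes.

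## 3 Computing the Audits

A *restriction* $g$ of $f$ is obtained by fixing some coordinates of $z$. We write $V$ for its free coordinates. Set $w=(t+1)/(t+2)$, and define the *noisy influence* of $i\in V$ as
$$\mathrm{Inf}_i(g)=\sum_{T\ni i}w^{|T|-1}\|\hat g(T)\|^2 .$$

**Pinning a coordinate:** To pin $i$, toss a coin with heads probability $\beta$, and audit $i$ only on heads. Fix $z_i=1$ if the coin shows heads and $i$ is clean. Otherwise fix $z_i=0$. This draws $z_i$ from its poison-free distribution at an expected cost of only $\beta$ audits.

**Probing the spectrum:** To probe $g$, choose a nonempty $T\subseteq V$ with probability $\mu(T)=w^{|T|+1}\|\hat g(T)\|^2$, and choose nothing with the remaining probability. Audit the members of $T$ until one is clean. Return $(-a)^{|T|}\hat g(T)/\mu(T)$ if $T\subseteq R$, and return 0 in all other cases.

**Complete algorithm:** Algorithm 1 combines the two steps and is the defense of Theorem 2.

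> **Algorithm 1: AUDIT**
>
> **Input:** $\mathcal A,\mathcal D',k,r,q,\mathcal D_e$.
>
> 1. If $t\le1$, set $N=1$ and $L=\lfloor q/3\rfloor$. Otherwise set $N=\lfloor q/(12\chi)\rfloor$ and $L=\lceil\chi\rceil$.
> 2. If $NL=0$, set $\hat F=\hat f(\emptyset)$ and go to step 5.
> 3. Run $N$ independent rounds. In each round:
>    - Set $g=f$.
>    - While $t>1$ and some free $i$ has $\mathrm{Inf}_i(g)\ge3\beta/(2t)$, pin $i$ and restrict $g$ accordingly.
>    - Record $\hat g(\emptyset)$ plus the average of $L$ independent probes of $g$.
> 4. Let $\hat F$ be the average of the $N$ records.
> 5. **Return** $\hat h(\mathbf x)=\arg\max_j\hat F(\mathbf x,j)$ for each $\mathbf x\in\mathcal D_e$.

**Estimating the spectrum:** The Fourier quantities do not depend on $R$, so estimating them costs training runs but no audits. We build $T$ one element at a time and discard branches of small weight. We count arithmetic operations and draws from standard distributions as single steps.

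**Theorem 4.** *Theorem 2 holds, with $C=4000$, for a defense that uses $\mathcal A$ only by training it on lists of $k$ examples from $\mathcal D'$ and evaluating the result on $\mathcal D_e$. The number of training runs and the remaining running time are polynomial in $m,k,c,|\mathcal D_e|$ and $1+q$.*

## 4 A Numerical Illustration

We ran no experiments, and the constants in Theorems 2–4 are not optimized. Theorem 1 already gives usable numbers when $\pi$ is known.

Take $m=60{,}000$, $k=100$, and one testing example with observed label probabilities $0.75$ and $0.25$. The deletion certificate of Jia et al., applied to $\mathcal D'$, shows that up to 414 inserted examples cannot have changed the prediction.

Here $G=3/8$, and a changed prediction requires $\|P(\mathcal I)-P(\mathcal D')\|^2\ge1/8$. For $|R|\le1{,}050$, Theorem 1 then gives $\pi(R)\ge0.067$. Hence a successful attack of up to 1,050 insertions passes 100 audits drawn from $\pi$ with probability below $0.001$.

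## 5 Related Work

The certificate of Jia et al. (2021) has been extended to other sampling schemes (Chen et al., 2020) and to collective guarantees (Chen et al., 2022), and it is recovered by the $f$-divergence framework of Rose and Oprea (2026). Partition-based ensembles give deterministic certificates (Levine and Feizi, 2021; Wang et al., 2022; Rezaei et al., 2023). None of these defenses uses audits.

The closest work is that of Gouleakis et al. (2018). They characterize the cost of certifying a computation by a covering linear program, and they bound this cost in terms of the sum of the records' Lipschitz weights. For a label probability, the general weight is $k/m$ per record, which gives $O(k/\Delta)$ audits. Theorem 1 can be read as a solution to their covering problem whose value does not grow with $k$. Their correction schemes either restart after each invalid record or do not charge for such records, whereas Theorem 2 bounds the total number of audits. Charikar et al. (2017) use a small verified random sample. Other methods prioritize manual checks by influence (Koh and Liang, 2017) or clean the data from a few verified examples (Han et al., 2026), without worst-case guarantees for arbitrary learners.

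Several of our tools are known.

- Soloff et al. (2024) prove leave-one-out stability of bagging by a variance argument. Theorem 1 summed over singletons is a bound of their type.
- Saunshi et al. (2023) apply Fourier analysis to the dependence of a model on its training set. See O'Donnell (2014) for background.
- Sampling by squared coefficients appears in Frieze et al. (2004) and Flammia and Liu (2011).
- Pinning adapts the regularity lemma of Jones (2016), who credits O'Donnell, Servedio, Tan and Wan. Our version must also absorb the coordinates that the poison forces to zero.
- The search in Theorem 4 follows Goldreich and Levin (1989) and Kushilevitz and Mansour (1993).

## 6 Conclusion

Bagging makes any learning algorithm cheap to audit. The cost of undoing an insertion attack is governed by the expected amount of poison in one subsample. We determined this cost up to a constant factor, for margins bounded away from one and budgets too small for random checks to find poison. Open directions include auditors who make mistakes, the ranges left open in Remark 2, and reducing the number of training runs to a practical level.

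## A Proof of Theorem 1

Let $\omega$ be uniform on $[m]^k$, and let $\Psi(\omega)$ be the expected vote vector of $\mathcal A$ trained on $\omega$. Define
$$d_j=\mathbb E[\Psi\mid\omega_{\le j}]-\mathbb E[\Psi\mid\omega_{<j}],\qquad s(i)=\sum_{j=1}^k\mathbb E\big[\|d_j\|^2\,\mathbb I(\omega_j=i)\big].$$
Martingale differences are orthogonal, so $\sum_is(i)=\mathbb E\|\Psi\|^2-\|P(\mathcal D')\|^2\le G$. Choose any distribution $\pi$ with $G\pi(i)\ge s(i)$ for all $i$.

Let $\Lambda_j=(1-\rho)^{-j}\,\mathbb I(\omega_1,\dots,\omega_j\notin R)$. This is a martingale with mean 1, and $P(\mathcal D'\setminus R)=\mathbb E[\Lambda_k\Psi]$. Since $\mathbb E[\Lambda_{j-1}d_j]=0$, we have
$$P(\mathcal D'\setminus R)-P(\mathcal D')=\sum_j\mathbb E[\Lambda_jd_j]=-\frac1{1-\rho}\sum_j\mathbb E\big[\Lambda_{j-1}\,\mathbb I(\omega_j\in R)\,d_j\big].$$
By the Cauchy–Schwarz inequality, the squared norm of this vector is at most
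$$\frac1{(1-\rho)^2}\Big(\sum_{j=1}^k\rho(1-\rho)^{-(j-1)}\Big)\sum_{i\in R}s(i)\le\frac{(1-\rho)^{-k}-1}{1-\rho}\,G\,\pi(R).\qquad\blacksquare$$

## B Proof of Theorem 2 and Its Corollaries

**Preliminaries:** For a restriction $g$ with free coordinates $V$, define
$$F(g)=\mathbb E\big[g(z)\mid z_i=0\text{ for all }i\in R\cap V\big].$$
Under this conditioning, $\phi_{\{i\}}=-a$ for $i\in R$, while the other $\phi_{\{i\}}$ are independent with mean zero. Hence
$$F(g)=\sum_{T\subseteq R\cap V}(-a)^{|T|}\hat g(T). \tag{3}$$

Suppose no member of $R$ receives a copy. Then the total number of copies is Poisson with mean $\tau|\mathcal I|\ge k$. Given that number, the shuffled list consists of independent uniform draws from $\mathcal I$. Thus $F(f)=\kappa P(\mathcal I)$, where $\kappa$ is the probability of at least $k$ copies. A Poisson variable with integer mean $k$ has median $k$ (Choi, 1994), so $\kappa\ge\frac12$. This proves (1).

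We have $\beta r\le t$ and $1+a^2=e^\tau$. For $u\ge1$, Bernoulli's inequality gives
$$\sum_{T\subseteq R}(ua^2)^{|T|}\le(1+ua^2)^r\le e^{ut}. \tag{4}$$

The values of $g$ are nonnegative vectors of norm at most 1. Therefore $\sum_T\|\hat g(T)\|^2\le1$, and any two values are at squared distance at most 2. Writing $\partial_ig=g|_{z_i=1}-g|_{z_i=0}$, we obtain
$$\mathrm{Inf}_i(g)\le\sum_{T\ni i}\|\hat g(T)\|^2=\sigma^2\,\mathbb E\|\partial_ig\|^2\le2\beta. \tag{5}$$

We analyze probes in a form that also covers estimated coefficients.

**Lemma 1 (Probing).** *Let $\mathcal T$ be a family of nonempty subsets of $V$, with nonzero vectors $b_T$ satisfying $w\|b_T\|^2\le\|\hat g(T)\|^2$. Consider the probe that chooses $T\in\mathcal T$ with probability $\mu(T)=w^{|T|+1}\|b_T\|^2$, and returns $Y=(-a)^{|T|}b_T/\mu(T)$ if $T\subseteq R$ and $Y=0$ otherwise. Then*
$$\mathbb EY=\sum_{T\in\mathcal T,\ T\subseteq R}(-a)^{|T|}b_T,\qquad \mathbb E\|Y\|^2\le6\chi .$$
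*If $\mathrm{Inf}_i(g)\le2\beta/t$ for all $i\in V$, the probe makes at most 3 audits in expectation.*

*Proof.* The probabilities sum to at most 1 because $\mu(T)\le w^{|T|}\|\hat g(T)\|^2$. The formula for the mean is immediate. By (4) and $w\ge\frac12$,
$$\mathbb E\|Y\|^2\le\sum_{\emptyset\ne T\subseteq R}a^{2|T|}w^{-|T|-1}\le2(e^{t/w}-1).$$
Write $t/w=t+s$ with $s=t/(t+1)$. Then $e^s-1\le2s$. Also $se^t\le\chi$, because $e^t\ge1+t$. Hence $e^{t/w}-1=\chi+e^t(e^s-1)\le3\chi$.

Finally, the probe makes at most $1+|T\cap R|$ audits. The expectation of this number is at most $1+\sum_{i\in R\cap V}\mathrm{Inf}_i(g)\le1+2\beta r/t\le3$. ∎

Taking $b_T=\hat g(T)$ for all nonempty $T$ with $\hat g(T)\ne0$ gives the probe of Section 3. In that case $\hat g(\emptyset)+\mathbb EY=F(g)$ by (3).

**Lemma 2 (Pinning).** *Start from $f$, and pin coordinates by any rule that only pins $i$ when its current noisy influence is at least $\beta/t$. The final restriction $g$ satisfies $\mathbb EF(g)=F(f)$. The expected number of audits is at most $t(t+1)(t+2)\le6\chi$.*

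*Proof.* Consider one step, and let $g_0,g_1$ be the restrictions of the current $g$ at $i$. If $i\notin R$, the next function is $g_1$ with probability $\beta$ and $g_0$ otherwise. If $i\in R$, it is $g_0$. In both cases $F$ is preserved in expectation. There are at most $m$ steps, so the first claim follows.

Define $\Phi(g)=\sum_Tw^{|T|}\|\hat g(T)\|^2\in[0,1]$. After $z_i$ is fixed, the coefficient of a set $T\not\ni i$ is $\hat g(T)+\phi_{\{i\}}(z)\,\hat g(T\cup\{i\})$. Therefore
$$(1-\beta)\Phi(g_0)+\beta\Phi(g_1)=\Phi(g)+(1-w)\,\mathrm{Inf}_i(g).$$
So a clean step raises $\Phi$ by at least $(1-w)\beta/t$ in expectation. Since $\Phi(g_0)$ is at least the left-hand side minus $\beta$, a poisoned step raises $\Phi$ by at least $(1-w)\beta/t-\beta$.

There are at most $r$ poisoned steps. If $J$ is the total number of steps, summing gives
$$1\ge\frac{(1-w)\beta}t\,\mathbb EJ-\beta r .$$
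The expected number of audits is thus $\beta\,\mathbb EJ\le t(t+1)(t+2)$. This is at most $6t+3t^2+t^3\le6\chi$. ∎

**Bounding the estimation error:** We claim that Algorithm 1 makes at most $q$ audits in expectation and that
$$\mathbb E\|\hat F-F(f)\|^2\le168\chi/q. \tag{6}$$
We use $\lfloor y\rfloor\ge y/2$ for $y\ge1$.

*Case I: $NL=0$.* No audits are made. By (3), (4) and Cauchy–Schwarz, $\|\hat f(\emptyset)-F(f)\|^2\le\chi$. This squared distance is also at most 2. Since $q<3$ or $q<12\chi$, it is at most $24\chi/q$.

*Case II: $NL>0$ and $t\le1$.* By (5), all noisy influences of $f$ are at most $2\beta/t$. By Lemma 1, the expected cost is at most $3L\le q$, and $\hat F$ is unbiased with variance at most $6\chi/L\le36\chi/q$.

*Case III: $NL>0$ and $t>1$.* Here $\chi\le L\le2\chi$. When pinning stops, all noisy influences are at most $2\beta/t$. By the two lemmas, a round costs at most $6\chi+3L\le12\chi$ audits in expectation. Its record is unbiased for $F(f)$, with variance at most $\mathbb E\|F(g)\|^2+6\chi/L\le7$. The total expected cost is therefore at most $q$, and the mean squared error is at most $7/N\le168\chi/q$.

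**From estimation to prediction:** Suppose $\hat h(\mathbf x)=j\ne l=h(\mathcal I,\mathbf x)$. Then $\hat F(\mathbf x,j)\ge\hat F(\mathbf x,l)$. In $F(f)$, however, entry $(\mathbf x,l)$ exceeds entry $(\mathbf x,j)$ by at least $\Delta(\mathcal I,\mathbf x)/2$. The squared errors of these two entries thus sum to at least $\Delta(\mathcal I,\mathbf x)^2/8$. So the left-hand side of (2) is at most $8\,\mathbb E\|\hat F-F(f)\|^2$, and (6) proves Theorem 2. ∎

**Proof of Corollary 1:** Take $\mathcal D_e=\{\mathbf x\}$, $\nu=\lceil8\ln(1/\alpha)\rceil$ and $q_0=q/(8\nu)$. Run the defense $\nu$ times independently with budget $q_0$, aborting any run that is about to exceed $8q_0$ audits. Output the most frequent answer.

A run aborts with probability at most $1/8$ by Markov's inequality. It errs with probability at most $C\chi/(q_0\Delta^2)$, which is at most $1/8$ when $C_1$ is large enough. By Hoeffding's inequality, more than half of the runs are correct with probability at least $1-e^{-\nu/8}\ge1-\alpha$. ∎

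**Proof of Corollary 2:** Let $l=h(\mathcal D,\mathbf x)$ and $j\ne l$. For a subsample of $\mathcal D$, the nonnegative variable $1-\mathbb I(\text{vote}=l)+\mathbb I(\text{vote}=j)$ has mean at most $1-\Delta$. The subsample lies in $\mathcal I$ with probability $(1-r_0/n)^k$. Conditioning on this event gives
$$p_l(\mathcal I,\mathbf x)-p_j(\mathcal I,\mathbf x)\ge1-(1-\Delta)(1-r_0/n)^{-k}>0 .$$
Hence $h(\mathcal I,\mathbf x)=l$ with at least this margin, and the previous proof applies. ∎

## C Proof of Theorem 3

We construct many disjoint sets, each of which could be the poison, such that half of them point to each label.

**Construction:** Let $\mathcal D'$ consist of $m$ distinct examples. Put $M=50q$ and $\rho=r/m\le1/(2M)$. Choose disjoint groups $A_1,B_1,\dots,A_M,B_M$ of size $r$. For a subsample $\omega$, define
$$\xi_j=\mathbb I(\omega\text{ misses }A_j)-\mathbb I(\omega\text{ misses }B_j),\qquad Z=\sum_{j=1}^M\xi_j .$$
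The base classifier predicts label 1 if $Z>0$, label 2 if $Z<0$, and a fair coin if $Z=0$. The poison $R$ will be one of the $2M$ groups, with $\mathcal D=\mathcal D'\setminus R$.

Let $\omega$ be a subsample of $\mathcal D'$, and set $\Gamma=\mathbb E[\operatorname{sgn}Z\mid\omega\text{ misses }A_1]$. By symmetry, $p_1(\mathcal D,\mathbf x)-p_2(\mathcal D,\mathbf x)$ equals $\Gamma$ when $R=A_j$ and $-\Gamma$ when $R=B_j$. We show that $\Gamma\ge\Delta$.

**Bounding the margin:** Define
$$u=(1-\rho)^k,\qquad v=1-\Big(1-\frac\rho{1-\rho}\Big)^k\ge v_0:=1-e^{-t}.$$
Here $u$ is the probability of missing a given group, and $v$ is the conditional probability of then hitting another given group. Expanding $Z$ in $\mathbb E[Z\operatorname{sgn}Z]$ gives $\mathbb E|Z|=2Mu\Gamma$.

Exchanging $A_j$ and $B_j$ preserves the law of $\omega$ and changes only the sign of $\xi_j$. So all mixed moments with an odd exponent vanish. With $\lambda=2Muv$, this gives
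$$\mathbb EZ^2=\lambda,\qquad \mathbb EZ^4=\lambda+3M(M-1)\Pr(\xi_1\xi_2\ne0).$$
Put $y=\rho/(1-2\rho)\le\frac32\cdot\frac{\rho}{1-\rho}$. Then
$$\Pr(\xi_1\xi_2\ne0)=4(1-2\rho)^k\big(1-2(1-y)^k+(1-2y)^k\big)\le4u^2\big(1-(1-y)^k\big)^2\le9u^2v^2,$$
where the last step uses the concavity of $1-(1-y)^k$. Thus $\mathbb EZ^4\le\lambda+7\lambda^2$. Hölder's inequality $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$ now yields
$$\Gamma^2\ge\frac{v^2}{1+14Muv}\ge\min\Big\{\frac{v_0^2}2,\ \frac{v_0}{28Mu}\Big\}.$$

Since $u\le e^{-k\rho}=e^{-t(1-\rho)}$ and $M^\rho\le2$, we have
$$\frac1{Mu}\ge M^{-\rho}\Big(\frac{e^t}M\Big)^{1-\rho}\ge\frac12\min\Big\{1,\frac{e^t}M\Big\}.$$
Using $v_0e^t=\chi$, we conclude that
$$\Gamma^2\ge\frac1{2800}\min\Big\{v_0^2,\ \frac\chi q\Big\}. \tag{7}$$

For large margins we need a second bound. If $\omega$ misses $A_1$ and misses exactly $K$ of the groups $B_j$, then $\operatorname{sgn}Z\ge1-K$. Hence
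$$\Gamma\ge1-M(1-v)\ge1-50qe^{-t}. \tag{8}$$

If $\Delta\le1/106$, the assumption on $\chi$ gives $v_0=\chi/(1+\chi)\ge53\Delta$ and $\chi/q\ge2800\Delta^2$, so (7) gives $\Gamma\ge\Delta$. If $\Delta>1/106$, it gives $e^t\ge50q/(1-\Delta)$, so (8) gives $\Gamma\ge\Delta$.

**Bounding the success probability:** Choose $R$ uniformly among the $2M$ groups. Compare the real run of the defense with a reference run that uses the same randomness, receives the answer "clean" to every audit, and is cut off if it requests more than $10q$ audits.

The reference run is independent of $R$. It therefore audits a member of $R$ with probability at most $10q/(2M)=0.1$, and it outputs the correct label with probability at most $0.5$. The real run exceeds $10q$ audits with probability at most $0.1$. If the real run stays within $10q$ audits and the reference run avoids $R$, the two runs coincide. So the defense succeeds with probability at most $0.7$ on average over $R$, and hence for some fixed $R$. ∎

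## D Proof of Theorem 4

We prove (2) with constant 2000 and at most $2q$ expected audits. Replacing $q$ by $q/2$ then gives the theorem. We may assume $q\ge\chi$, since otherwise (2) is trivial. Set
$$\varepsilon=\sqrt{\chi/q},\qquad\theta=\frac{\varepsilon e^{-3t/2}}5,\qquad d=\lceil2\log_2(1/\theta)\rceil,\qquad\eta=\frac{(1-w)\theta^2}4 .$$
Because $e^t\le1+q$ and $\chi\ge1/m$, both $2^d$ and $1/\eta$ are polynomial in $m$ and $1+q$.

**Estimating the Fourier quantities:** A *prefix* of a set is an initial segment in the order of $[m]$. For a restriction $g$, let $W(T)$ be the sum of $\|\hat g(U)\|^2$ over all $U\subseteq V$ that have $T$ as a prefix. The *children* of $T$ are the sets $T\cup\{i\}$ with $i\in V$ larger than every element of $T$. Thus $W(T)$ is $\|\hat g(T)\|^2$ plus the sum of $W$ over the children.

The iterated difference $\partial_Tg$ is a signed sum of $2^{|T|}$ values of $g$, and
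$$\partial_Tg=\sigma^{-|T|}\sum_{U\supseteq T}\hat g(U)\,\phi_{U\setminus T}.$$
Orthonormality gives three identities:

- $\sigma^{-|T|}\hat g(T)=\mathbb E\,\partial_Tg(z)$.
- For $T\neq\emptyset$, $\sigma^{-2|T|}W(T)=\mathbb E\langle\partial_Tg(z),\partial_Tg(z')\rangle$, where $z,z'$ agree above $\max T$ and are independent elsewhere.
- $\sigma^{-2}\,\mathrm{Inf}_i(g)=\mathbb E\langle\partial_ig(z),\partial_ig(z')\rangle$, where each coordinate of $z'$ independently copies $z$ with probability $w$ and is otherwise redrawn.

Replace each value of $g$ by an independent run of the Poisson experiment conditioned on the corresponding point of $\{0,1\}^m$. Each run needs at most one training. This gives unbiased estimators bounded by $4^{|T|}$, or by 4 for an influence. By Hoeffding's inequality, for $|T|\le d$, polynomially many trainings give estimates with
$$\|b_T-\hat g(T)\|\le\eta\sigma^{|T|},\qquad|\widetilde W(T)-W(T)|\le\eta\sigma^{2|T|},\qquad|\widetilde{\mathrm{Inf}}_i-\mathrm{Inf}_i(g)|\le\eta\sigma^2, \tag{9}$$
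except with any prescribed inverse-polynomial probability. For now, fix a table of such estimates for all restrictions, and assume every entry satisfies (9).

**Pinning with estimates:** We pin using $\widetilde{\mathrm{Inf}}_i$ and the same threshold $3\beta/(2t)$. Since $\eta\sigma^2\le\beta/(2t)$, every pinned coordinate has noisy influence at least $\beta/t$, and all noisy influences are at most $2\beta/t$ at the end. Lemma 2 and the cost bound of Lemma 1 therefore still apply.

**Probing with estimates:** Call a nonempty $T$ with $|T|\le d$ *open* if $\widetilde W(T)\ge\theta^2\sigma^{2|T|}$, and *heavy* if $\|b_T\|\ge\theta\sigma^{|T|}$. We have $(1-\frac{1-w}4)^4\ge w$. So by (9), the ratio $\widetilde W(T)/W(T)$ for open $T$ and the ratio $\|b_T\|^2/\|\hat g(T)\|^2$ for heavy $T$ both lie in $[w^{1/2},w^{-1/2}]$.

Set $\widetilde W(\emptyset)=1$ and start a walk at $\emptyset$. At a set $T$:

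- move to each open child $T'$ with probability $w\widetilde W(T')/\widetilde W(T)$;
- if $T$ is heavy, stop and choose $T$ with probability $w\|b_T\|^2/\widetilde W(T)$;
- with the remaining probability, stop and choose nothing.

The first two kinds of probabilities sum to at most $w^{1/2}W(T)/\widetilde W(T)\le1$, so the walk is well defined. It consults $O(md)$ entries of the table.

Let $\mathcal T$ be the family of heavy sets all of whose nonempty prefixes are open. The probabilities telescope, so the walk chooses $T\in\mathcal T$ with probability exactly $w^{|T|+1}\|b_T\|^2$, and it chooses no other set. Hence Lemma 1 applies. We use this probe in Algorithm 1, and we use $b_\emptyset$ in place of $\hat g(\emptyset)$.

**Bounding the bias:** We compare $b_\emptyset+\mathbb EY$ with (3), using $a\sigma=\beta$ and $\sum_{T\subseteq R}\beta^{|T|}\le e^t$. Every subset of $R\cap V$ belongs to at least one of three classes.

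1. *The empty set, the members of $\mathcal T$, and the sets of size at most $d$ that are not heavy.* Each has coefficient error at most $2\theta\sigma^{|T|}$. Together they contribute at most $2\theta e^t$.
2. *The sets with a nonempty prefix $T'$ of size at most $d$ that is not open.* Here $W(T')\le2\theta^2\sigma^{2|T'|}$. By Cauchy–Schwarz and (4), the sum of $a^{|U|}\|\hat g(U)\|$ over the sets $U\subseteq R\cap V$ with prefix $T'$ is at most $2\theta\beta^{|T'|}e^{t/2}$. Summing over $T'\subseteq R$ gives at most $2\theta e^{3t/2}$.
3. *The sets of size greater than $d$.* By Cauchy–Schwarz and (4) with $u=2$, they contribute at most $(2^{-d}e^{2t})^{1/2}\le\theta e^t$.

Therefore $\|b_\emptyset+\mathbb EY-F(g)\|\le5\theta e^{3t/2}=\varepsilon\le1$.

We now repeat the three cases of Appendix B. In Case I, the squared error is at most $2\varepsilon^2+48\chi/q$. In Case II, the mean squared error is at most $\varepsilon^2+36\chi/q$. In Case III, the conditional mean of a record has norm at most 2, so the record has variance at most $4+6$, and the mean squared error is at most $\varepsilon^2+240\chi/q$. In every case the left-hand side of (2) is at most $8\cdot241\,\chi/q=1928\,\chi/q$, and the expected number of audits is at most $q$.

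**Removing the accuracy assumption:** The actual algorithm generates each entry with fresh randomness when it is first needed, and then stores it. This is equivalent to drawing the whole table in advance. Couple the algorithm with a run on the table in which every inaccurate entry is replaced by its exact value. The analysis above applies to that run.

Only polynomially many entries are consulted. By a union bound, we can make the two runs agree except with probability $\delta=\min\{\chi/q,\,q/m\}$. No example needs to be audited twice, so the exceptional event adds at most $m\delta\le q$ expected audits. It adds at most $\delta\le\chi/q$ to the left-hand side of (2), which is then below $2000\,\chi/q$. ∎
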